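# On the Necessity of Randomness in Communication-Efficient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widely used compression methods, such as top-K sparsification with error feedback, are deterministic, while the best worst-case communication bounds rely on random sampling. We prove that this gap is inherent. Suppose $n$ workers, connected to a server by point-to-point links, hold functions on $\mathbb R^d$ with condition number $\kappa$. In high dimension, the deterministic complexity of minimizing their average to accuracy $\varepsilon$ is $\Theta(nd\sqrt\kappa\log(1/\varepsilon))$ bits. The lower bound places no restriction on the compressor or on local computation. Randomized protocols need only $\tilde O(d(n+\sqrt{n\kappa}))$ bits, so determinism costs a factor $\tilde\Omega(\sqrt{\min\{n,\kappa\}})$. For smooth non-convex problems the deterministic complexity is $\Theta(ndL\Delta/\varepsilon^2)$, so rounded gradient descent is already optimal. We also show that if the server can broadcast, a deterministic greedy method attains the randomized bound for strongly convex problems.

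## 1 Introduction

Training a model on data held by $n$ workers amounts to solving

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where only worker $i$ knows $f_i$. For large $d$, the main cost is the number of bits exchanged with the server. Two families of methods try to reduce it.

The first family is randomized. If every $f_i$ has condition number $\kappa$, Nesterov's method moves $\tilde O(n\sqrt\kappa)$ vectors. Contacting one random worker per step lowers this to $\tilde O(n+\sqrt{n\kappa})$ (Shalev-Shwartz and Zhang, 2014). Independent unbiased compressors give the same saving on the uplink (He et al., 2023).

The second family is deterministic. A worker sends the signs or the largest coordinates of a vector and keeps the remainder in a memory, a technique known as error feedback (Seide et al., 2014; Stich et al., 2018; Richtárik et al., 2021). In the general guarantees for these methods, the saving per round is cancelled by the extra rounds. Richtárik et al. (2023) discuss this long-standing gap and obtain a gain for problems with rare features. It has remained unclear whether a better deterministic method could gain in the worst case.

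Existing lower bounds do not decide this.

- Arjevani and Shamir (2015), Huang et al. (2022) and He et al. (2023) restrict how iterates are formed. The last two also choose the compressor adversarially.
- Woodworth and Srebro (2016) separate deterministic from randomized methods in an oracle model. There a component only answers queries, whereas a worker can inspect its function and volunteer what matters.
- For unrestricted protocols, Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) prove bounds that do not grow with $\kappa$. The latter leave open both the dependence on $\kappa$ and the complexity with broadcast.

*Table 1: Total bits for strongly convex problems. Arguments of logarithms are simplified.*

| | links | deterministic | bits |
|---|---|---|---|
| Alistarh and Korhonen (2021) | point-to-point | either | $\Omega(nd\log\frac1\varepsilon)$ |
| Alistarh and Korhonen (2021) | point-to-point | yes | $O(nd\kappa\log\kappa\log\frac1\varepsilon)$ |
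| Accelerated dual ascent, rounded | point-to-point | no | $\tilde O(d(n+\sqrt{n\kappa}))$ |
| Ours | point-to-point | yes | $\Theta(nd\sqrt\kappa\log\frac1\varepsilon)$ |
| Ours | broadcast | yes | $\tilde O(d(n+\sqrt{n\kappa}))$ |

Our contributions are the following.

- We prove a *resampling lemma*, which lets an adversary alter the inputs of a running deterministic protocol without changing any message already sent.
- We derive lower bounds for strongly convex, convex and non-convex problems, and match the first and third up to constants.
- We show that the strongly convex bound fails once either randomness or broadcast is allowed. In particular, no fixed hard distribution can prove it.

All proofs are in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $w^*$ for a minimizer of (1), and $H$ for entropy in bits. A bar denotes an average over workers. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n\ge2$.

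**Definition 1 (protocol).** The server has no input. In one *exchange* it selects a worker, sends it one bit and receives one bit. The server's choices and output may depend on everything it has seen. A worker's reply may depend on its function and its own transcript. Local computation is unlimited, and the cost is the worst-case number of bits.

In a *randomized* protocol the server has coins and must succeed with probability $2/3$. In a *broadcast* protocol a message sent to all workers is counted once.

Without broadcast, this is the coordinator model used by Alistarh and Korhonen (2021), since longer messages can be serialized at a constant-factor cost. Synchronous methods are covered by charging at least one bit per link per round.

**Definition 2 (strongly convex problem).** Each $f_i$ is nonnegative, $1$-strongly convex and $\kappa$-smooth, with $f_i(0)\le1$. The output must satisfy $\|\hat w-w^*\|\le\varepsilon$, where $\varepsilon\le1/2$.

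**Definition 3 (convex problem).** Each $f_i$ is convex and $L$-smooth, and $\|w^*\|\le R$. The output must satisfy $F(\hat w)-F(w^*)\le\varepsilon$.

**Definition 4 (non-convex problem).** Each $f_i$ is $L$-smooth with $\|\nabla f_i(0)\|^2\le2L\Delta$, and $F(0)-\inf F\le\Delta$. The output must satisfy $\|\nabla F(\hat w)\|\le\varepsilon$.

The map $Q_\delta$ rounds each coordinate to the nearest multiple of $\delta/\sqrt d$, so $\|Q_\delta(a)-a\|\le\delta/2$. With a self-delimiting code for integers, Jensen's inequality shows that $Q_\delta(a)$ takes $O(d\log(2+\|a\|/\delta))$ bits.

## 3 Protocols with Memory

### 3.1 Point-to-Point Links

A *memory channel* transmits a sequence $a_0,a_1,\dots$ by the rule

$$\hat a_t=\hat a_{t-1}+Q_{\delta_t}(a_t+e_t-\hat a_{t-1}),\qquad e_{t+1}=a_t+e_t-\hat a_t,$$

with $e_0=\hat a_{-1}=0$. Only the rounded vector is sent. Set $\rho=1/(8\sqrt\kappa)$ and $\delta_t^2=\frac23\rho(1-\rho)^{t+1}$, and define

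$$R_i(v)=2\arg\min_w\Big\{f_i(w)+\tfrac{\sqrt\kappa}2\|w-v\|^2\Big\}-v.$$

> **Algorithm 1.** Set $v_i^0=0$ and $T=\lceil\rho^{-1}\ln(8/\varepsilon^2)\rceil$. For $t=0,\dots,T$:
> 1. Worker $i$ sends $r_i^t=R_i(v_i^t)$ through its memory channel.
> 2. The server feeds the average of the received values into its own channel. Every worker receives the output $\hat r^t$.
> 3. Worker $i$ sets $v_i^{t+1}=(v_i^t-r_i^t)/2+\hat r^t$.
>
> The server outputs $\hat r^T$.

**Theorem 1.** Algorithm 1 solves the strongly convex problem with $O(nd\sqrt\kappa\log(1/\varepsilon))$ bits, counting both directions.

### 3.2 Randomness or Broadcast

The next protocol lets one worker update its dual variable per step. The worker is either random or has nearly the largest local duality gap. The second rule is deterministic, but every worker must see the current iterate.

**Theorem 2.** The strongly convex problem can be solved with $O\big(d(n+\sqrt{n\kappa})\log^3(n\kappa/\varepsilon)\big)$ bits by

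(a) a randomized point-to-point protocol;

(b) a deterministic broadcast protocol, if $d\ge n$.

### 3.3 Relation to Existing Methods

Algorithm 1 is Douglas–Rachford splitting, tuned as in Giselsson and Boyd (2017). Its analysis adds the memory back to the iterate to obtain an uncompressed recursion, as in Stich et al. (2018) and Zhao et al. (2019). Gao et al. (2025) also combine memory with difference coding to retain acceleration.

Theorem 2(a) is a finite-precision form of accelerated dual coordinate ascent (Shalev-Shwartz and Zhang, 2014; Lin et al., 2015). We include it to make the separation rigorous. Part (b) replaces sampling by a Gauss–Southwell type rule.

## 4 Resampling Lemma

Fix integers $m,J\ge1$, and put

$$b=\lceil\sqrt m\rceil,\quad K=(J+1)b,\quad B=\lfloor nm/600\rfloor,\quad\eta=4m^{-1/8}.$$

In this section a worker's input is a matrix $X\in\{\pm1\}^{2m\times K}$, and $\hat X=X/\sqrt{2m}$. Split the rows into halves $\mathcal R_0,\mathcal R_1$, and the columns into consecutive blocks $I_1,\dots,I_{J+1}$ of size $b$.

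*Phase $j$* consists of exchanges $(j-1)B+1,\dots,jB$. Its *active workers* are those with $i\equiv j\pmod2$, and its *active rows* are $\mathcal R_{j\bmod2}$. Between $n/3$ and $2n/3$ workers are active.

**Lemma 3 (resampling).** Let $m\ge(CJ\log2n)^{16}$ for a sufficiently large $C$. For every deterministic point-to-point protocol there are columns $c_j\in I_j$, with $c_1=1$, and input tuples $X^j=(X_i^j)_i$ for $0\le j\le J$, such that all $X_i^0$ are equal and the following hold.

1. The runs on $X^{j-1}$ and $X^j$ coincide through phase $j$.
2. We have
$$X_i^j-X_i^{j-1}=2u_i^j(\mathbf e_{c_j}-\mathbf e_{c_{j+1}})^\top+E_i^j,$$
where $u_i^j\in\{0,\pm1\}^{2m}$ and $\|E_i^j\|\le\eta\sqrt{2m}$. Both terms vanish for inactive workers and on inactive rows.
3. For $j\ne l$, $\langle u_i^j,u_i^l\rangle=0$ and $\langle\bar u^j,\bar u^l\rangle=0$.
4. $\frac1n\sum_i\|u_i^j\|^2\ge m/600$ and $\|\bar u^j\|\ge\sqrt m/600$.
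5. $\|(\hat X_i^j)^\top\hat X_i^j-I\|\le J\eta\le1$.

Thus, after each phase, many workers turn out to disagree along a new direction that links $c_j$ to $c_{j+1}$. The adversary creates this link by redrawing the two columns from their conditional law given the worker's transcript.

The difficulty is that the transcript may already be much longer than a column. It could, for example, contain a checksum of the whole matrix. We therefore also redraw a sparse random set of other entries. These absorb the old information and contribute only the small term $E_i^j$. The following variant of Han's inequality makes this precise.

**Lemma 4.** Let $X$ be uniform on $\{\pm1\}^{\mathcal I}$, let $Z$ be a finitely valued random variable, and let $A\subseteq\mathcal I$. Let $S$ be the set formed by $N$ independent uniform draws from $A$. Let $T\subseteq A$ be a random set, independent of $S$, that contains each element of $A$ with probability $p$. Computing entropies with $S,T$ fixed,

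$$\mathbb E_{S,T}\big[\,|T|-H(X_T\mid X_{(S\cup T)^c},Z)\,\big]\le pN+\frac{p|A|}{N}H(Z).$$

## 5 Lower Bounds

Below, $\varepsilon_0>0$ and $C_0$ are absolute constants, which we have not optimized. All protocols in Theorems 5–7 are deterministic and point-to-point.

**Theorem 5 (strongly convex case).** Let $\kappa\ge16$, $\varepsilon\le\varepsilon_0$ and $d\ge(\kappa\log(2n)/\varepsilon)^{C_0}$. Every protocol needs $\Omega(nd\sqrt\kappa\log(1/\varepsilon))$ bits, even if all $f_i$ are quadratic.

This matches Theorem 1. At $\varepsilon=\varepsilon_0$ it exceeds the bound of Theorem 2 by a factor $\Omega(\sqrt{\min\{n,\kappa\}}/\log^3(n\kappa))$. For example, when $\kappa=n$, deterministic protocols need $\Theta(dn^{3/2})$ bits and randomized ones need $\tilde O(dn)$.

**Theorem 6 (convex case).** Let $LR^2/\varepsilon\ge C_0$ and $d\ge(LR^2\log(2n)/\varepsilon)^{C_0}$. Every protocol needs $\Omega(nd\sqrt{LR^2/\varepsilon})$ bits.

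**Theorem 7 (non-convex case).** Let $L\Delta/\varepsilon^2\ge C_0$ and $d\ge(L\Delta\log(2n)/\varepsilon^2)^{C_0}$. The optimal cost is $\Theta(ndL\Delta/\varepsilon^2)$ bits.

Consequently, a deterministic method that moves $k$ bits per link per round needs $\Omega(\frac dk\sqrt\kappa\log\frac1\varepsilon)$ rounds in the strongly convex case and $\Omega(\frac dkL\Delta/\varepsilon^2)$ rounds in the non-convex case. More workers do not help. This applies to bidirectional top-K or sign compression with any form of memory, momentum or local steps.

## 6 Conclusion

We determined the deterministic point-to-point bit complexity of smooth strongly convex and non-convex optimization in high dimension. In both cases, sending $O(1)$ bits per coordinate over every link in every iteration of an optimal full-batch method is best possible. For strongly convex problems, either randomness or broadcast gives a polynomial improvement. Our lower bounds require polynomially large dimension, and we do not claim that Theorem 2 is tight.

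## Appendix A. Proof of Theorem 1

On tuples $v=(v_i)_i$ use the norm $\|v\|^2=\frac1n\sum_i\|v_i\|^2$, and identify a vector with the constant tuple.

Each $R_i$ is Lipschitz with constant $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ (Giselsson and Boyd, 2017, Theorem 1). Write $r_i=R_i(v_i)$. Since $r\mapsto2\bar r-r$ is an isometry, $\mathcal T(v)=2\bar r-r$ is also $q$-Lipschitz. Its fixed point is $v_i^*=w^*+\nabla f_i(w^*)/\sqrt\kappa$, at which $\bar r=w^*$. Nonnegativity gives $\|\nabla f_i\|^2\le2\kappa f_i$, so

$$\|v^*\|^2\le2(F(0)-F(w^*))+2F(w^*)\le2.$$

Put $G_t=(v^t-\mathcal T(v^t))/2$. Expanding $\|v^t-v^*-2G_t\|^2\le q^2\|v^t-v^*\|^2$ and using $1-q^2\ge8\rho$ gives

$$2\langle G_t,v^t-v^*\rangle\ge2\|G_t\|^2+4\rho\|v^t-v^*\|^2.$$

**Convergence.** Let $M_t$ be the server's memory plus the average of the workers' memories. Then $M_0=0$, $\|M_{t+1}\|\le\delta_t$ and $\hat r^t=\bar r^t+M_t-M_{t+1}$. Hence $z^t=v^t+M_t$ satisfies $z^{t+1}=z^t-G_t$. For $\Psi_t=\|z^t-v^*\|^2$ we obtain

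$$\begin{aligned}\Psi_{t+1}&\le\Psi_t-\|G_t\|^2-4\rho\|v^t-v^*\|^2+2\|G_t\|\|M_t\|\\&\le(1-2\rho)\Psi_t-\tfrac12\|G_t\|^2+3\|M_t\|^2.\end{aligned}\tag{2}$$

Let $P_t=2(1-\rho)^t$. Since $3\|M_t\|^2\le\rho P_t$, induction gives $\Psi_t\le P_t$. Therefore

$$\|\hat r^T-w^*\|\le\sqrt{\Psi_T}+2\|M_T\|+\|M_{T+1}\|\le2\sqrt{P_T}\le\varepsilon.$$

**Cost.** Dividing (2) by $P_{t+1}$ and summing gives $\sum_{t<T}\|G_t\|^2/\delta_t^2\le6/\rho+12T$.

For $t\ge1$, a channel rounds the vector $a_t-a_{t-1}+2e_t-e_{t-1}$. Moreover,

$$\|r^t-r^{t-1}\|\le\|v^t-v^{t-1}\|\le\|G_{t-1}\|+O(\delta_t),$$

and the server's channel input is within $O(\delta_t)$ of $\bar r^t$. So round $t$ costs $O(nd(1+\|G_{t-1}\|^2/\delta_{t-1}^2))$ bits. Round $0$ costs $O(nd/\rho)$, because $\|r^0\|\le2\sqrt2$. The total is $O(ndT)$. ∎

## Appendix B. Proof of Theorem 2

Put $\lambda=2\kappa/n$, $\chi=\sqrt{1+\lambda}$ and $\ell=\log(n\kappa/\varepsilon)$. Here "polynomial" means polynomial in $n\kappa/\varepsilon$. Let $P_y(w)=F(w)+\frac\lambda2\|w-y\|^2$, with minimizer $p(y)$.

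**Outer loop.** The Moreau envelope $M(y)=\min P_y$ is $\lambda$-smooth and $\mu$-strongly convex, with $\mu=\lambda/\chi^2$. Its gradient is $\lambda(y-p(y))$, its minimizer is $w^*$, and $M(0)-M(w^*)\le1$.

Starting from $x_0=y_0=0$, compute $x_k$ within $\zeta$ of $p(y_{k-1})$ and set $y_k=x_k+\frac{\chi-1}{\chi+1}(x_k-x_{k-1})$. This is Nesterov's method with gradient errors at most $\lambda\zeta$. Proposition 4 of Schmidt et al. (2011) gives

$$\sqrt{M(x_k)-M(w^*)}\le(1-\tfrac1\chi)^{k/2}\Big(\sqrt2+\sqrt{2/\mu}\sum_{l=1}^k\lambda\zeta(1-\tfrac1\chi)^{-l/2}\Big).$$

Hence $\|x_k-w^*\|\le2\sqrt n\,e^{-k/(2\chi)}+4\chi^3\zeta$. With $\zeta=\varepsilon/(8\chi^3)$, it suffices to run $N=O(\chi\ell)$ iterations, and all $\|y_k\|$ are at most $C\sqrt n$. The randomized protocol aborts if this bound fails.

**Inner loop.** Worker $i$ keeps a vector $g_i$, reset to $0$ in each call. With $f_i^*$ the convex conjugate, define

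$$w(g)=y-\bar g/\lambda,\qquad D(g)=\langle\bar g,y\rangle-\frac{\|\bar g\|^2}{2\lambda}-\frac1n\sum_if_i^*(g_i),$$

and $\operatorname{gap}_i(w)=f_i(w)+f_i^*(g_i)-\langle g_i,w\rangle\ge0$. For every $w$,

$$P_y(w)-D(g)=\frac1n\sum_i\operatorname{gap}_i(w)+\frac\lambda2\|w-w(g)\|^2.\tag{3}$$

The potential $\Phi=\min P_y-D(g)$ starts at no more than $1+\lambda\|y\|^2/2$.

The server stores the vectors $Q_{\lambda\delta}(g_i)$. It evaluates $w(\cdot)$ on them and applies $Q_\delta$, obtaining $\hat w$ with $\|\hat w-w(g)\|\le\delta$. In one step, a selected worker receives $\hat w$, computes $h=\nabla f_i(\hat w)-g_i$, adds $h/2$ to $g_i$, and sends the new rounded value. Since $f_i^*$ is $1/\kappa$-strongly convex,

$$n(\Phi-\Phi_{\rm new})\ge\frac{\operatorname{gap}_i(\hat w)}2+\frac{\|h\|^2}{8\kappa}-\frac{\|h\|^2}{8\lambda n}-\frac{\delta\|h\|}2\ge\frac{\operatorname{gap}_i(\hat w)}2-\kappa\delta^2.\tag{4}$$

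For (a), select $i$ uniformly. For (b), broadcast $\hat w$, let every worker report $\lfloor\log_2(1+\operatorname{gap}_i(\hat w)/(\kappa\delta^2))\rfloor$, and select a largest report.

By (3), both rules give $\mathbb E\operatorname{gap}_i(\hat w)\ge\Phi/2-\kappa\delta^2$, where the expectation is trivial in (b). After $t$ steps, therefore,

$$\mathbb E\Phi_t\le e^{-t/(4n)}\Phi_0+8\kappa\delta^2.$$

An inverse polynomial $\delta\le\zeta/2$ and $t=O(n\ell)$ make this at most $\lambda\zeta^2/(24N)$. By (3) at $w=p(y)$, the bound $\Phi\le\lambda\zeta^2/8$ implies $\|\hat w-p(y)\|\le\zeta$. So a call fails with probability at most $1/(3N)$ in (a), and never in (b).

**Cost.** By (4), $\Phi$ stays polynomially bounded. At $w=p(y)$, identity (3) and the inequality $\operatorname{gap}_i(w)\ge\|g_i-\nabla f_i(w)\|^2/(2\kappa)$ then bound $w(g)$ and all $g_i$ polynomially. Each step thus costs $O(d\ell)$ bits, plus $O(n\ell)$ for the reports in (b). There are $O(n\chi\ell^2)$ steps, and $n\chi\le n+\sqrt{2n\kappa}$. ∎

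## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 4.** Define $\delta(e,S)=1-H(X_e\mid X_{(S\cup\{e\})^c},Z)$ for $e\notin S$, and $\delta(e,S)=0$ otherwise. This quantity is nonnegative and nonincreasing in $S$.

Let $e_1,\dots,e_N$ be the draws and $S_l=\{e_1,\dots,e_l\}$. The chain rule, applied in reverse order, gives

$$\sum_{l=1}^N\delta(e_l,S_{l-1})=|S|-H(X_S\mid X_{S^c},Z)\le H(Z).$$

By monotonicity, a fresh uniform $e\in A$ satisfies $\mathbb E\,\delta(e,S)\le H(Z)/N$. Next, the chain rule and further conditioning give

$$H(X_T\mid X_{(S\cup T)^c},Z)\ge\sum_{e\in T\setminus S}(1-\delta(e,S)).$$

So the quantity in the lemma is at most $|S\cap T|+\sum_{e\in T}\delta(e,S)$. Taking expectations proves the claim. ∎

**Proof of Lemma 3.** We build the tuples randomly and show that all five properties hold with positive probability.

*Construction.* Let $t=\lceil m^{1/8}\rceil$. Choose the following *labels* independently:

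- for $j\ge2$, a uniform column $c_j\in I_j$;
- for $j\le J$, a set $S_j$ formed by $tm$ uniform draws from $A_j=\mathcal R_{j\bmod2}\times(I_j\cup I_{j+1})$.

Put $T_j=\mathcal R_{j\bmod2}\times\{c_j,c_{j+1}\}$. With the labels fixed, draw one uniform matrix and give it to all workers. This is $X^0$.

Given $X^{j-1}$, run the protocol on it through phase $j$, or until it halts. For each active worker $i$, record:

- **(A)** the variable $Z$, consisting of its transcript before phase $j$ and the vectors $u_i^l,\ n\bar u^l$ for $l<j$ with $l\equiv j\pmod2$;
- **(B)** the entries of $X_i^{j-1}$ outside $S_j\cup T_j$;
- **(C)** its transcript during phase $j$;
- **(D)** the sum of columns $c_j$ and $c_{j+1}$ of $X_i^{j-1}$ on the active rows;
- **(E)** the inner products of column $c_j$ of $X_i^{j-1}$ with the vectors in (A).

Using a fresh random seed, draw $X_i^j$ from the conditional law of $X_i^{j-1}$ given this record. The law is that of the process defined so far, with the labels fixed. Inactive workers keep their matrices. Let $2u_i^j$ be the change in column $c_j$.

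The new matrix and the record have the same joint law as the old matrix and the record. Hence every $X_i^j$ is uniform given the labels, and it is almost surely consistent with the record.

*Properties 1, 2, 3 and 5.* Each new matrix produces the recorded replies to the recorded server bits. Induction over exchanges gives property 1.

Consistency with (E) makes $u_i^j$ orthogonal to $u_i^l$ and $\bar u^l$ for earlier $l$ of the same parity. Phases of opposite parity use disjoint rows. This gives property 3.

Consistency with (B) and (D) gives the decomposition in property 2, with $E_i^j$ supported on $S_j$ and having entries of size at most $2$. By Chernoff's bound, with probability at least $0.9$, every $S_j$ has at most $2t$ entries per row and $tm/b$ per column. The squared operator norm is at most the product of the largest absolute row and column sums, so

$$\|E_i^j\|\le2\sqrt{2t\cdot tm/b}\le\eta\sqrt{2m}.$$

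The singular values of a uniform $2m\times K$ sign matrix lie in $\sqrt{2m}\pm C\sqrt K$, except with probability $2e^{-K}$ (Vershynin, 2018, Theorem 4.6.1). A union bound gives property 5 with probability at least $0.9$.

*Property 4.* Call an active worker *bad* in phase $j$ if it takes part in at most $m/50$ exchanges of that phase, yet $\|u_i^j\|^2\le m/100$. Let $Y\in\{\pm1\}^{2m}$ be the restriction of $X_i^{j-1}$ to $T_j$.

Fix the labels, (A), (B) and the worker's seed. For a bad worker, there are at most

- $2\cdot4^{m/50}$ values of (C),
- $3^m$ values of (D),
- $(2nm+1)^J$ values of (E), and
- $2^{0.081m}$ possible supports of $u_i^j$.

The first three determine $X_i^j$. The support and (D) then determine $Y$. So badness forces $Y$ into a list of size at most $2^{1.8m}$. Because the seed is independent of the past,

$$H(Y\mid\mathrm{(A)},\mathrm{(B)})\le1+2m-0.2m\Pr(\text{bad}\mid\text{labels}).\tag{5}$$

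For $j=1$, the left side equals $2m$. For $j\ge2$, worker $i$ was inactive in phase $j-1$, so $X_i^{j-1}=X_i^{j-2}$. By property 1, its transcript before phase $j$ is determined by $X^{j-2}$. Thus the joint law of $(X_i^{j-1},Z)$ depends only on the labels $c_1,\dots,c_{j-1}$ and $S_1,\dots,S_{j-2}$.

Fix those labels. Lemma 4, with $p=1/b$ and $N=tm$, gives

$$\mathbb E\big[2m-H(Y\mid\mathrm{(A)},\mathrm{(B)})\big]\le tm/b+2H(Z)/t.$$

If $N_i$ counts worker $i$'s earlier exchanges, a prefix-free encoding shows that

$$H(Z)\le3\,\mathbb EN_i+1+Jm\log_2(2n+1).$$

Also $\sum_iN_i\le JB$. By (5), the expected number of bad workers in a phase is therefore at most $CnJ\log(2n)m^{-1/8}$. By Markov's inequality and the assumption on $m$, with probability at least $0.9$ no phase has more than $n/12$ bad workers.

At most $50B/m\le n/12$ workers exceed $m/50$ exchanges in a phase. Hence at least $n/6$ workers have $\|u_i^j\|^2>m/100$, which proves the first inequality in property 4.

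For the second, a worker active in phase $j$ has not previously changed block $I_j$. So all active workers share the same old column $c_j$. Call its active part $x$. Since $2u_i^j$ flips signs of $x$, we have $\langle u_i^j,x\rangle=-\|u_i^j\|^2$. Averaging gives $\sqrt m\,\|\bar u^j\|\ge m/600$. ∎

## Appendix D. Proofs of Theorems 5 and 6

We turn the links into a weighted form of Nesterov's chain. Giving each new link to components that have received little attention is the idea of the oracle adversary of Woodworth and Srebro (2016).

**Proof of Theorem 5.** Set

$$A=16200,\quad J_0=\Big\lfloor\frac{\sqrt\kappa\ln(1/\varepsilon)}{2A}\Big\rfloor,\quad J=J_0+\lceil\sqrt\kappa\rceil,\quad m=\lfloor d/4\rfloor.$$

Let $y\in\mathbb R^{2m}$ and $s\in\mathbb R^K$ be disjoint groups of coordinates of $w$. With $a=\kappa/6$, define

$$f_X(w)=\frac12\|w\|^2+\frac a2\|y-\hat Xs\|^2+\frac{\sqrt\kappa}2(s_1-\kappa^{-1/4})^2.$$

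If $\|\hat X\|^2\le2$, this function satisfies Definition 2, because $1+3a+\sqrt\kappa\le\kappa$. A worker holding $X$ runs the given protocol on $f_X$. Extend the strategies arbitrarily wherever they are undefined, and apply Lemma 3. By property 5, every $X^j$ gives a valid instance.

*Reduction to a chain.* Consider the instance $X^j$. Let $\Gamma=\frac1n\sum_i\hat X_i^\top\hat X_i$, $W=\frac1n\sum_i\hat X_i$ and $V=\Gamma-W^\top W$. After the other coordinates are minimized out, the optimal $s$ solves $\mathcal Hs=\kappa^{1/4}\mathbf e_1$, where

$$\mathcal H=I+\frac a{1+a}\Gamma+\frac{a^2}{1+a}V+\sqrt\kappa\,\mathbf e_1\mathbf e_1^\top.$$

Write $\xi_l=\mathbf e_{c_l}-\mathbf e_{c_{l+1}}$. The common matrix $X_i^0$ cancels in $V=\frac1n\sum_i(\hat X_i-W)^\top(\hat X_i-W)$. Properties 2, 3 and 5 therefore give

$$\Big\|V-\sum_{l\le j}\omega_l\xi_l\xi_l^\top\Big\|\le CJ\eta,\qquad\omega_l=\frac2m\Big(\frac1n\sum_i\|u_i^l\|^2-\|\bar u^l\|^2\Big).$$

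At most $2n/3$ of the vectors $u_i^l$ are nonzero. Cauchy–Schwarz and property 4 then yield $1/900\le\omega_l\le2$.

So $\mathcal H$ is within $C\kappa J\eta$ of

$$\mathcal H_0=\nu I+\sum_{l\le j}k_l\xi_l\xi_l^\top+\sqrt\kappa\,\mathbf e_1\mathbf e_1^\top,\qquad1\le\nu\le2,\quad\frac\kappa{8100}\le k_l\le\kappa.$$

Both matrices dominate $I$. Hence the optimal $s$ is within $C\kappa^{5/4}J\eta$ of $s^{(j)}=\kappa^{1/4}\mathcal H_0^{-1}\mathbf e_1$. For large $C_0$ this error is at most $\varepsilon$.

*Decay along the chain.* The vector $s^{(j)}$ is supported on $c_1,\dots,c_{j+1}$. Call its entries there $x_1,\dots,x_{j+1}$. Summing the equations with index above $l$, and then all equations, gives

$$k_l(x_l-x_{l+1})=\nu\sum_{r>l}x_r,\qquad\sqrt\kappa\,x_1+\nu\sum_rx_r=\kappa^{1/4}.$$

These relations show that all $x_l$ are positive. Put $Z_l=\nu\sum_{r\ge l}x_r/x_l$. Then $Z_{j+1}=\nu$ and

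$$x_l=x_{l+1}\Big(1+\frac{Z_{l+1}}{k_l}\Big),\qquad Z_l=\nu+\frac{Z_{l+1}k_l}{Z_{l+1}+k_l}.$$

The last fraction increases in both arguments, and $4\kappa/(2\sqrt\kappa+\kappa)\ge2\ge\nu$. Backward induction thus gives $Z_l\le2\sqrt\kappa$. Consequently

$$x_1\ge\tfrac13\kappa^{-1/4},\qquad x_{l+1}\ge e^{-A/\sqrt\kappa}x_l.$$

*Two indistinguishable instances.* The $\lceil\sqrt\kappa\rceil$ coordinates $c_{J_0+2},\dots,c_{J+1}$ vanish in $s^{(J_0)}$. For small $\varepsilon_0$, therefore,

$$\|s^{(J)}-s^{(J_0)}\|\ge\tfrac13e^{-AJ/\sqrt\kappa}\ge\tfrac13e^{-2A}\sqrt\varepsilon>4\varepsilon.$$

The true minimizers for $X^{J_0}$ and $X^J$ are thus more than $2\varepsilon$ apart. If the protocol halted on $X^{J_0}$ within $J_0B$ exchanges, property 1 would force the same output on $X^J$, and one output would be wrong. So the cost exceeds $J_0B=\Omega(nd\sqrt\kappa\log(1/\varepsilon))$. ∎

**Proof of Theorem 6.** Put $\kappa=\varepsilon_0^2LR^2/(4\varepsilon)$. Instances of Definition 2 have $\|w^*\|\le\sqrt2$, so the functions $\frac{LR^2}{2\kappa}f_i(\sqrt2w/R)$ satisfy Definition 3. Error $\varepsilon$ for these functions is error $\varepsilon_0^2/2$ for $F$, which implies distance at most $\varepsilon_0$ from $w^*$. Apply Theorem 5. ∎

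## Appendix E. Proof of Theorem 7

**Upper bound.** The server maintains $g_i=Q_{\varepsilon/2}(\nabla f_i(w))$, starting from $w=0$, and stops when $\|\bar g\|\le3\varepsilon/4$. Otherwise it sends every worker the step $Q_{h/4}(-h\bar g/\|\bar g\|)$, where $h=\varepsilon/(4L)$. The workers return the changes in $g_i$.

Each step lowers $F$ by at least

$$\frac{3\varepsilon}4\cdot\frac{7h}8-\frac\varepsilon4\cdot\frac{9h}8-\frac L2\Big(\frac{9h}8\Big)^2\ge\frac{\varepsilon^2}{20L}$$

and costs $O(nd)$ bits. Initialization costs $O(nd\log(L\Delta/\varepsilon^2))$ bits.

**Lower bound.** We use the links to build a chain in the style of Carmon et al. (2020), in which each node switches on the next. Take $m=\lfloor d/4\rfloor$. The value of $J$ is fixed in Step 4, and the assumption on $d$ makes $J^{3/2}\eta$ smaller than any prescribed constant. Put

$$\omega_0=2/600^2,\quad\lambda=\omega_0/8,\quad\alpha=2000/\omega_0,\quad\varepsilon_1=\omega_0/100.$$

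Fix smooth functions $\psi,\chi$ with the following properties:

- $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $0\le\psi'\le2$;
- $\chi(z)=z$ on $[-2,2]$, $|\chi|\le3$, $0\le\chi'\le1$, and $\chi''$ is bounded.

Define

$$\varphi(x,z)=\frac\lambda2x^2+\frac\alpha2\operatorname{dist}(x,[0,2])^2+\frac\alpha2\big(z^2-2\chi(z)\psi(x)+\psi(x)^2\big).$$

Its gradient is Lipschitz. The last bracket equals $(z^2-\chi^2)+(\chi-\psi)^2$, and $\psi(x)\le2|x|$. Hence

$$\varphi\ge c(x^2+z^2),\qquad\varphi\ge6(x^2+z^2)-C.\tag{6}$$

*Step 1: the instance.* Use variables $y\in\mathbb R^{2m}$ and $v=(x_k,z_k)_{k\le K}$, ignoring the remaining coordinates. For $h\in\{0,1\}$, let $s^h_k=z_k$ if column $k$ lies in a block of parity $h$, and $s^h_k=-x_k$ otherwise.

Let $n_h$ count the workers of parity $h$. Set $\theta_i^h=1$ for those workers and $\theta_i^h=-n_h/(n-n_h)$ for the others. Then $\sum_i\theta_i^h=0$ and $|\theta_i^h|\le2$. Define the linear map $A_i$ by letting $A_iv$ equal $\theta_i^h\hat X_is^h$ on the rows $\mathcal R_h$. Worker $i$ holds

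$$f_i(y,v)=\frac12\|y\|^2-\langle y,A_iv\rangle+\sum_k\varphi(x_k,z_k)-x_1.$$

Apply Lemma 3 as in Appendix D. On each instance $X^j$ we have $\|A_i\|\le2\sqrt2$, so every $f_i$ is $L_0$-smooth for an absolute constant $L_0$. Also $f_i(0)=0$ and $\|\nabla f_i(0)\|=1$.

The common matrix cancels in $\bar A$. By property 2, $\|\bar A-A_0\|\le J\eta$, where

$$A_0v=\sqrt{2/m}\sum_{l\le j}\bar u^l\,(z_{c_l}+x_{c_{l+1}}).$$

By properties 3 and 4, $\|A_0v\|^2=\sum_{l\le j}\omega_l(z_{c_l}+x_{c_{l+1}})^2$ with weights $\omega_l\in[\omega_0,2]$.

Call $c_1,\dots,c_{j+1}$ *chain nodes* and the other columns *free nodes*. Minimizing over $y$ contributes $-\frac12\|\bar Av\|^2\ge-\|A_0v\|^2-J^2\eta^2\|v\|^2$. Using the first bound in (6) on free nodes and the second on chain nodes gives $\inf F\ge-CJ$.

*Step 2: removing the perturbation.* Suppose $\|\nabla F(y,v)\|\le\varepsilon_1$. Put

$$G(v)=\sum_k\varphi(x_k,z_k)-x_1-\tfrac12\|A_0v\|^2,\qquad g=\|\nabla G(v)\|.$$

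Comparing $\nabla G$ with $\nabla_vF+\bar A^\top\nabla_yF$ gives

$$g\le3\varepsilon_1+7J\eta\|v\|.\tag{7}$$

Let $M$ be the largest absolute coordinate of a chain node, and $r=(4M+1+g)/\alpha$. At a chain node, the $z$-derivative gives $|z-\chi'(z)\psi(x)|\le r$. The $x$-derivative gives $\operatorname{dist}(x,[0,2])\le r$, since $\psi'$ vanishes outside that interval. Thus

$$-r\le z\le1+r,\qquad-r\le x\le2+r.\tag{8}$$

So $M\le2+r$, which implies $M\le3+g$.

At a free node, let $g_k=\|\nabla\varphi(x_k,z_k)\|$. If $g_k>1$, the same argument gives $|x_k|+|z_k|\le Cg_k$. If $g_k\le1$, then $|z_k|\le2$, so $\alpha|z_k-\psi(x_k)|\le g_k$. It follows that

$$\lambda|x_k|\le3g_k,\qquad|z_k|\le2|x_k|+g_k.\tag{9}$$

Altogether $\|v\|\le C\sqrt J(1+g)$. Substituting into (7) gives $g\le4\varepsilon_1=\omega_0/25$.

*Step 3: exactly the chain nodes are on.* By (9), every free node has $|x_k|<1$. We claim that every chain node has $x>1$.

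Now $r\le18/\alpha$, so (8) gives $\chi(z)=z$ and $\chi'(z)=1$ at chain nodes. Also by (8), each sum $z_{c_l}+x_{c_{l+1}}$ is at least $-2r$. The $z$-derivative therefore yields

$$\alpha(\psi(x)-z)\le4r+g.$$

Suppose $c_l$ is the first chain node with $x\le1$. If $l=1$, the linear term contributes $-1$ to $\partial_xG$. Otherwise $z_{c_{l-1}}\ge1-r$, and the incoming link contributes at most $-\omega_0(1-2r)\le-\omega_0/2$. In both cases,

$$\partial_xG\le\lambda+2(4r+g)-\frac{\omega_0}2\le2g-\frac{\omega_0}4<-g.$$

This contradicts the definition of $g$ and proves the claim.

*Step 4: conclusion.* Node $c_{J+1}$ is free in $X^{J-1}$ and is a chain node in $X^J$. So these instances have no common $\varepsilon_1$-stationary point. By property 1, the protocol needs more than $(J-1)B$ exchanges.

Finally, apply the argument to the rescaled functions $(L\sigma^2/L_0)f_i(\cdot/\sigma)$, where $\sigma=\varepsilon L_0/(L\varepsilon_1)$. They are $L$-smooth, and tolerance $\varepsilon$ corresponds to $\varepsilon_1$. Their initial gap is at most $CJ\varepsilon^2/L$, and their initial gradients have norm $\varepsilon/\varepsilon_1$. For $J=\lfloor cL\Delta/\varepsilon^2\rfloor$ they satisfy Definition 4, and $(J-1)B=\Omega(ndL\Delta/\varepsilon^2)$. ∎
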